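# One Waitlist Reveals the Ranking: A Short Proof of the Variability Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

In a program with a fixed number of seats, a new applicant can take the place of an existing one. Dong, Garg, and Dean (2026) measure this effect by *instability* and *variability*. Their main theorem bounds the variability of a sequence of rankings by the number of rankings, and shows that a 1-unstable rule has variability one exactly when it follows a single ranking. We give a short, self-contained proof. The ranking is constructed explicitly: let admitted applicants withdraw in the order they were admitted, and record who comes off the waitlist. One induction shows that this list determines every decision. We also reprove the companion theorem on instability and the consequence for score-based models.

## 1 Introduction

A model that scores applicants and admits the best $q$ ranks every pool in the same way. An admissions process need not do so, since it may fill different seats by different criteria. Dong, Garg, and Dean (2026), henceforth DGD, give a test that separates the two cases. A capacity-filling process follows one ranking precisely when each arrival changes at most one existing decision and each pool has at most one applicant at risk of displacement.

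The difficult direction is to obtain a ranking from these conditions. DGD define a relation from the decisions on all pools, and then prove that it is asymmetric, transitive, and almost complete. We instead read a list of the applicants off a single shrinking sequence of pools. A list is already a total order, so it only remains to check that it predicts the decisions. Our contributions are these.

**(1)** We prove the difficult direction by one induction on pools of $q+1$ applicants (§A.3); **(2)** we bound the variability of a sequence of rankings by naming the applicants who can be displaced (§A.4); **(3)** we realize every possible instability with one construction (§A.2). Earlier work is discussed in §2, notation is fixed in §3, and the theorems are stated in §4. We work through an example in §5 and conclude in §6.

## 2 Related Work

**Instability and Variability.** The definitions and results in §4 are due to DGD, whose proof of the variability theorem is the only earlier one we know. Its difficult direction draws on a consistency theorem, two lemmas on borderline sets, and a comparison of borderline with waitlisted sets, stated for universes of at least $2q$ applicants. Asymmetry is then proved by transforming one pool into another through insertions and deletions. Transitivity and near-completeness are argued separately. Our proof needs none of these steps. In the easier parts we keep two ideas of DGD and prove them again: a parity identity (their Lemma A.5), and the observation that one arrival adds at most one applicant to the input of each stage.

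**Choice from a Single Ranking.** Rules that select the top $q$ of an order are also called *responsive*. Eliaz, Richter, and Rubinstein (2011) axiomatize the case $q=2$. Chambers and Yenmez (2018) treat general $q$, using an axiom that forbids $a$ to be chosen over $b$ in one pool and $b$ over $a$ in another. Citing their theorem would still leave DGD's asymmetry step to be proved, and we do not use it.

**Orders from Choice Functions.** Building orders by repeatedly deleting a chosen element is a classical device, associated with the representation theorem of Aizerman and Malishevski (1981); see Doğan, Doğan, and Yıldız (2021) for capacity-filling rules. What we add is that first-in, first-out deletion yields an order that variability one can verify directly. Our passage to infinite universes is the standard revealed-preference argument of Richter (1966). Stage-by-stage comparisons are familiar from slot-specific priorities (Kominers and Sönmez 2016), and rules that switch rankings when a particular alternative is present are discussed by Kalai, Rubinstein, and Spiegler (2002).

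## 3 Model and Setting

Let $\mathcal X$ be a universe of applicants, finite or infinite. As in DGD, a *pool* is a finite subset of $\mathcal X$. We write $X+x$ for $X\cup\{x\}$ and $X-x$ for $X\setminus\{x\}$.

The capacity is an integer $q$ with $1\le q<|\mathcal X|$. This condition is implicit in the original statements. Without it, either nobody or everybody is admitted, and no decision ever changes.

### 3.1 Machine Learning

Fix a score $s:\mathcal X\to[0,1]$. A *threshold model* admits the applicants whose scores reach a fixed value. A *ranking model* admits those whose scores reach the $q$th highest score in the pool, and admits everyone if the pool has fewer than $q$ members. A model *represents* an admissions process if the two agree on every pool.

### 3.2 Choice Functions

A *choice function* $\mathcal C$ assigns to each pool $X$ a set $\mathcal C(X)\subseteq X$ of *accepted* applicants. The other members of $X$ are *rejected*.

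**Definition 1** ($q$-Acceptance). We call $\mathcal C$ *$q$-acceptant* if it accepts exactly $\min\{q,|X|\}$ members of every pool $X$.

**Definition 2** (Queue). A $q$-acceptant $\mathcal C$ is a *queue*, or is *characterized by a total order*, if there is a strict total order on $\mathcal X$ under which, in every pool, each accepted applicant outranks each rejected one.

## 4 Theoretical Analysis

This section states the results, and §A proves them. The only outside fact used is that every strict partial order extends to a strict total order (Szpilrajn 1930). It is needed only when $\mathcal X$ is infinite.

### 4.1 Instability and Variability

**Definition 3** ($d$-Instability). For pools $X\subseteq Y$, let $r(X,Y)$ count the members of $X$ that are accepted from one of the two pools and rejected from the other. We call $\mathcal C$ *$d$-unstable* if $r(X,X+x)\le d$ for all $X$ and $x$. It is *tightly* $d$-unstable if $d$ is the least such bound.

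**Definition 4** (Variability). The *borderline set* of a pool $X$ is
$$V(X)=\bigcup_{x\in\mathcal X}\big(\mathcal C(X)\setminus\mathcal C(X+x)\big).$$
The *variability* of a $q$-acceptant, 1-unstable $\mathcal C$ is $m=\max_X|V(X)|$.

### 4.2 Main Theoretical Results

These two quantities govern what a score can represent.

**Proposition 1** (ML Representation). *Threshold models represent only 0-unstable choice functions. A $q$-acceptant function represented by a ranking model is 1-unstable with variability 1. The converse holds when $\mathcal X$ is finite or countable.*

Low instability turns out to be a familiar property.

**Definition 5** (Substitutability). We call $\mathcal C$ *substitutable* if $X\cap\mathcal C(Y)\subseteq\mathcal C(X)$ for all pools $X\subseteq Y$. Equivalently, an applicant rejected from a pool is rejected from every pool containing it.

**Theorem 1** (Instability).

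1. *No $q$-acceptant choice function is 0-unstable.*
2. *A $q$-acceptant choice function is tightly 1-unstable if and only if it is substitutable.*
3. *For every $1\le d\le 2q$, a tightly $d$-unstable, $q$-acceptant choice function exists on every universe with at least $q+\lfloor d/2\rfloor+1$ applicants, and on no smaller one.*

The main theorem concerns rules that fill their seats in stages.

**Definition 6** (Sequential Composition). Let $\mathcal C_1,\dots,\mathcal C_n$ be queues, each with its own order and capacity. Given a pool $X$, put $X_1=X$ and $X_{i+1}=X_i\setminus\mathcal C_i(X_i)$. The *sequential composition* of the queues accepts $\bigcup_i\mathcal C_i(X_i)$, and thus rejects $X_{n+1}$.

**Theorem 2** (Variability). *Let $\mathcal C$ be $q$-acceptant and 1-unstable, with variability $m$.*

1. *If $\mathcal C$ is a sequential composition of $n$ queues, then $1\le m\le n$.*
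2. *We have $m=1$ if and only if $\mathcal C$ is a queue.*

Part 2 does not assume that $\mathcal C$ is a sequential composition. It therefore covers both DGD's Theorem 2 and the stronger equivalence in their appendix.

## 5 Application: Two Opposed Rankings

An example shows how the proof detects a second ranking. Suppose four applicants are ordered $\alpha,\beta,\gamma,\delta$ by one exam and in reverse by another, and each exam fills one seat.

From the full pool, $\alpha$ and $\delta$ are accepted. Number them 1 and 2. When 1 withdraws, $\beta$ is accepted and becomes 3. When 2 withdraws as well, $\gamma$ is accepted and becomes 4.

If the variability were one, the proof in §A.3 would show that every three-applicant pool rejects its largest number. The pool $\{2,3,4\}$ does reject 4, but $\{1,3,4\}$ rejects 3. These are the two pools compared in the inductive step, and their intersection $\{3,4\}$ has two borderline applicants. By Theorem 2, the variability is exactly 2.

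## 6 Conclusion

On a finite universe, one pass through the waitlist produces a candidate ranking for any substitutable, capacity-filling rule. Substitutability makes this ranking correct on each block of $q+1$ consecutive applicants. Variability one extends it to all pools of that size, and those pools determine the rest.

## A Proofs

We treat instability in §A.1–A.2, variability in §A.3–A.5, and Proposition 1 in §A.6. The central argument is Lemma A.3.

### A.1 Counting Lemmas

**Lemma A.1** (Someone Is Displaced). *If $\mathcal C$ is $q$-acceptant, some pool has a nonempty borderline set.*

*Proof.* A pool $S$ of size $q+1$ accepts some $a$ and rejects some $z$. The pool $S-a$ is accepted in full, so $z\in V(S-a)$. ∎

**Lemma A.2** (Parity). *Let $\mathcal C$ be $q$-acceptant, $|X|\ge q$, and $x\notin X$. Call an applicant promoted if they are rejected from $X$ and accepted from $X+x$. Let $g$ be the number promoted, and let $e$ be 1 if $x$ is accepted and 0 otherwise. Then $r(X,X+x)=2g+e$.*

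*Proof.* Both accepted sets have size $q$. Since $g+e$ applicants enter the accepted set, $g+e$ leave it. The changed decisions within $X$ are these departures and the $g$ promotions. ∎

If $|X|<q$ or $x\in X$, adding $x$ changes no existing decision. We ignore these cases in §A.2.

### A.2 Proof of Theorem 1

**Part 1.** This follows from Lemma A.1.

**Part 2.** By Lemma A.2, $\mathcal C$ is 1-unstable exactly when no single arrival promotes anyone. This is equivalent to substitutability, because a pool can be enlarged one applicant at a time. Tightness follows from Part 1.

**Part 3.** Write $d=2k+e$ with $e\in\{0,1\}$, so that $k+e\le q$. By Lemma A.2, changing exactly $d$ decisions requires $q$ accepted applicants, at least $k$ rejected ones, and a newcomer. Hence $q+k+1$ applicants are necessary.

Given that many, name them $1,\dots,q+k$ and $t$. Take a total order $\succ$ with $1\succ\dots\succ q+k$ above all unnamed applicants, and with $t$ first if $e=1$ and last if $e=0$. Obtain $\succ'$ by reversing the block $1,\dots,q+k$. Let $\mathcal C$ accept the top $q$ under $\succ'$ when $t$ is present, and under $\succ$ otherwise.

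An arrival other than $t$ leaves the same queue in force. Queues are substitutable, so at most $1\le d$ decisions change.

When $t$ arrives, $t$ is accepted exactly if $e=1$. Only $q+1,\dots,q+k$ can be promoted: those among $1,\dots,q$ who are present were already accepted, and an unnamed applicant overtakes nobody. Thus at most $2k+e=d$ decisions change. In the pool $\{1,\dots,q+k\}$ all $k$ are promoted, since $k+e\le q$, so the bound is attained. ∎

### A.3 The Waitlist Order

**Lemma A.3** (One Borderline Applicant, One Queue). *Let $\mathcal C$ be $q$-acceptant and substitutable. If $|V(T)|\le1$ for every pool $T$ of size $q$, then $\mathcal C$ is a queue.*

*Intuition*: List the applicants as they come off the waitlist. If a pool of size $q+1$ has a gap in this list, move its first member into the gap. The pool becomes more compact and rejects the same applicant.

*Proof.* Suppose first that $\mathcal X$ is finite, of size $N$.

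**The order.** Start from the pool $\mathcal X$ and number its accepted applicants $1,\dots,q$ arbitrarily. For $i=1,\dots,N-q$ in turn, remove applicant $i$. The other $q-1$ accepted applicants stay accepted by substitutability. Hence exactly one unnumbered applicant becomes accepted, and we number that applicant $i+q$. Identifying applicants with their numbers, we have
$$\mathcal C(\{a,\dots,N\})=\{a,\dots,a+q-1\}\qquad(1\le a\le N-q+1).\tag{1}$$

**Pools of size $q+1$.** We claim that each such pool $S$ rejects $z=\max S$. Put $a=\min S$ and induct on $z-a$. By (1) and substitutability, $S$ accepts all of its members that lie in $\{a,\dots,a+q-1\}$. If $S$ consists of consecutive numbers, these are all its members except $z$, and the claim follows.

Otherwise, choose $b\notin S$ with $a<b<z$, and let $T=S-a$. This pool has size $q$, so it is accepted in full. The pool $T+b$ has maximum $z$ and minimum greater than $a$, so it rejects $z$ by induction. Therefore $V(T)=\{z\}$. The pool $S=T+a$ accepts $a$, so the applicant it rejects lies in $V(T)$ and must be $z$.

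**All pools.** Suppose a pool contains $z$ and $q$ smaller numbers. These $q+1$ applicants form a pool that rejects $z$, so the whole pool rejects $z$ by substitutability. Thus only the $q$ smallest members of a pool can be accepted, and $q$-acceptance forces all of them to be. This proves the finite case.

**Infinite universes.** Write $a\rhd b$ if some pool accepts $a$ and rejects $b$. A cycle of $\rhd$ would be witnessed by finitely many pools, whose union $Y$ is finite and has more than $q$ members. The restriction of $\mathcal C$ to the universe $Y$ satisfies the hypotheses, as borderline sets can only shrink. The finite case would then give a total order on $Y$ containing the cycle, which is impossible. So the transitive closure of $\rhd$ is a strict partial order, and any total order extending it characterizes $\mathcal C$. ∎

### A.4 Sequential Composition

**Lemma A.4** (Only Last Admits Are at Risk). *For a sequential composition of $n$ queues, $|V(X)|\le n$ for every pool $X$.*

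*Intuition*: A queue that receives one extra applicant either seats them, passes them on, or passes on its own last admit.

*Proof.* For each $i$ with $\mathcal C_i(X_i)\neq\emptyset$, let $w_i$ be the lowest member of that set in the order of queue $i$. Let $W$ be the set of these applicants. It depends only on $X$, and $|W|\le n$.

Add an applicant $x\notin X$. We claim that each $X_i$ either is unchanged or gains a single member of $W+x$. This holds for $X_1$. If $X_i$ is unchanged, so is $X_{i+1}$. If $X_i$ gains $y$, then queue $i$ gives $y$ a vacant seat, rejects $y$, or accepts $y$ in place of $w_i$. Accordingly, $X_{i+1}$ is unchanged, gains $y$, or gains $w_i$. The claim follows.

In particular, the rejected set $X_{n+1}$ can gain only $x$ or a member of $W$. Hence $V(X)\subseteq W$. ∎

### A.5 Proof of Theorem 2

Lemma A.1 gives $m\ge1$. Lemma A.4 gives $m\le n$ for a composition of $n$ queues, which proves Part 1. Taking $n=1$ shows that a queue has $m=1$. Conversely, suppose $m=1$. By Theorem 1, $\mathcal C$ is substitutable, so it is a queue by Lemma A.3. ∎

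### A.6 Proof of Proposition 1

A threshold model decides on each applicant without reference to the pool, so it is 0-unstable.

In a ranking model, every accepted applicant has a higher score than every rejected one. A $q$-acceptant function that it represents is therefore the queue that orders applicants by score, with ties broken by a fixed total order. A queue is substitutable, so it is 1-unstable with variability 1 by Theorems 1 and 2.

Conversely, let $\mathcal C$ be $q$-acceptant and 1-unstable with variability 1. By Theorem 2, it is characterized by an order $\succ$. Enumerate $\mathcal X$ as $x_1,x_2,\dots$ and set
$$s(x)=\sum_{j\,:\,x\succeq x_j}2^{-j}.$$
Then $x\succ y$ implies $s(x)>s(y)$, so the ranking model with score $s$ represents $\mathcal C$. ∎
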